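# A Bayesian boosting theorem with optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We strengthen the theorem of Nock and Sebban (2001) that compares the training error of AdaBoost with the Bayes risk of the sample. Their remainder term does not tend to zero on noisy data. Ours is never larger, and it comes with rates that are uniform in the sample. Suppose that the weak learner returns the best hypothesis of a class that achieves edge $\gamma$ on every noise-free labelling. After $T$ rounds, the error then exceeds the Bayes risk by $O(\min\{(\gamma^2T)^{-2/3},\ \gamma^{-2}T^{-3/4}\})$, whereas the usual analysis gives the exponent $1/2$. Both new exponents are optimal. A consequence for feature selection is given.

*Keywords:* Boosting; Bayes risk; Convergence rates; Lower bounds

## 1. Introduction

Boosting builds an accurate classifier as a weighted vote of weak hypotheses. For AdaBoost (Freund and Schapire, 1997), the basic guarantee bounds the training error by the product of the normalization factors, which is the exponential loss (Schapire and Singer, 1998). When examples of both classes share a description, no classifier can beat the Bayes risk $\epsilon^*$ of the sample. Nock and Sebban (2001) brought $\epsilon^*$ into the bound, and Nock and Nielsen (2007) did the same for margins.

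Later work gives rates in two steps. First, the excess error is at most the square root of twice the excess loss (Zhang, 2004; Bartlett et al., 2006). Second, the loss approaches its infimum at rate $1/T$, with a constant depending on the sample, and this order cannot be improved (Telgarsky, 2012; Mukherjee et al., 2013). The result is an excess error of order $T^{-1/2}$. The same order appears in the guarantees of agnostic boosters, which are different algorithms and compete with general classes (Kalai and Kanade, 2009; Ghai and Singh, 2024).

Our contribution is to determine the true exponents for the classifier that unmodified AdaBoost outputs. We first tighten Nock–Sebban's inequality for every run. We then bound the new remainder when the weak learner is exhaustive over a class that spans the functions of the descriptions. In terms of $\gamma^2T$, the quantity that governs noise-free boosting, the worst excess error is $\Theta((\gamma^2T)^{-2/3})$. If the constant may depend on $\gamma$, the best exponent of $T$ is $3/4$. For a weak learner that is not exhaustive, the exponent $1/2$ in $\gamma^2T$ cannot be improved.

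## 2. Boosting with conflicting examples

Consider a sample of $m$ examples with labels $\pm1$, and let $X$ be the set of descriptions occurring in it. Let $n^+(x)$ and $n^-(x)$ count the examples of each class with description $x$. Put

$$\delta(x)=\frac{|n^+(x)-n^-(x)|}{n^+(x)+n^-(x)},\qquad \epsilon^*=\frac1m\sum_x\min\{n^+(x),n^-(x)\},\qquad L^*=\frac2m\sum_x\sqrt{n^+(x)n^-(x)} .$$

By the Cauchy–Schwarz inequality, $L^*\le\min\{1,2\sqrt{\epsilon^*}\}$.

The *edge* of $h:X\to[-1,1]$ under a distribution $D$ on $X\times\{\pm1\}$ is $E_D[yh(x)]$. Its largest possible value is the *Bayes edge*

$$r^*(D)=\sum_x|D(x,+)-D(x,-)| .$$

> Set $D_1(x,y)=n^y(x)/m$. For $t=1,\dots,T$:
>
> 1. Obtain $h_t:X\to[-1,1]$, and let $r_t$ be its edge under $D_t$.
> 2. Set $\alpha_t=\frac12\ln\frac{1+r_t}{1-r_t}$.
> 3. Set $D_{t+1}(x,y)=D_t(x,y)e^{-\alpha_tyh_t(x)}/Z_t$, where $Z_t$ normalizes.
>
> Output the sign of $F_T=\sum_{t\le T}\alpha_th_t$.

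Fig. 1. AdaBoost. We exclude the trivial case $|r_t|=1$.

Write $\epsilon_T$ for the training error of the output, $r_t^*=r^*(D_t)$ and $L_T=\prod_{t\le T}Z_t$. We use two standard facts (Schapire and Singer, 1998):

$$L_TD_{T+1}(x,y)=D_1(x,y)e^{-yF_T(x)},\qquad Z_t\le\sqrt{1-r_t^2}. \tag{1}$$

The result to be improved is the following.

**Theorem 1** (Nock and Sebban, 2001, Theorem 2). $\ \epsilon_T\le\epsilon^*+L_T\,E_{D_{T+1}}[\delta]$.

By (1) and the inequality of arithmetic and geometric means, this remainder is at least $E_{D_1}[\delta\sqrt{1-\delta^2}]$. It therefore stays away from zero as soon as one description has $0<\delta<1$. To remove this defect, we also measure the imbalance of the classes under the current weights:

$$\delta_t(x)=\frac{|D_t(x,+)-D_t(x,-)|}{D_t(x,+)+D_t(x,-)} .$$

**Theorem 2** (Strengthening of Theorem 1). *For every run of AdaBoost,*

$$\epsilon_T-\epsilon^*\ \le\ L_T\,E_{D_{T+1}}[\min\{\delta,\delta_{T+1}\}]\ \le\ L_T\,r^*_{T+1}.$$

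**Proof.** The excess error is the sum of $D_1(x)\delta(x)$ over the descriptions that are assigned their minority class. At such a description, the factor $e^{-yF_T(x)}$ is at least 1 for the majority class and at most 1 for the other. Hence $\delta_{T+1}(x)\ge\delta(x)$, and

$$L_TD_{T+1}(x)=D_1(x)\big(\cosh F_T(x)+\delta(x)\sinh|F_T(x)|\big)\ge D_1(x).$$

Summing gives the first inequality. The second holds because $E_{D_{T+1}}[\delta_{T+1}]=r^*_{T+1}$. □

Thus the excess error is bounded by a derivative of the loss, an idea also used by Kalai and Kanade (2009).

A rate requires an assumption on the weak learner. The usual one, $r_t\ge\gamma$, cannot hold forever when $\epsilon^*>0$, since $L_t\ge L^*>0$. We ask for it on noise-free data only. A finite class $\mathcal H$ of hypotheses, closed under negation, is *$\gamma$-complete* if, for every labelling $f:X\to\{\pm1\}$ and every distribution on $X$, some $h\in\mathcal H$ has $E[fh]\ge\gamma$. This holds for some $\gamma\in(0,1]$ exactly when $\mathcal H$ spans $\mathbb R^X$, and $\gamma$ depends on neither the labels nor the multiplicities. The notion is a form of the angular span of Jiang (2002); see also Breiman (2004).

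The weak learner is *exhaustive* if it returns a hypothesis of largest edge in $\mathcal H$. Apply the definition of completeness to the sign and the normalized absolute value of $D_t(x,+)-D_t(x,-)$. For an exhaustive learner this gives

$$r_t\ge\gamma\,r_t^*. \tag{2}$$

**Theorem 3.** *Let the weak learner be exhaustive over a $\gamma$-complete class. For every sample and every $T\ge1$,*

$$\epsilon_T-\epsilon^*\ \le\ L_Tr^*_{T+1}\ \le\ \max\Big\{e^{-\gamma^2T/16},\ \ 150\,L^*\min\big\{(\gamma^2T)^{-2/3},\ \gamma^{-2}T^{-3/4}\big\}\Big\}.$$

When $\epsilon^*=0$, only the exponential term remains. In general it is easy to find some round with a small Bayes edge. The difficulty is that edges can grow again afterwards, and the next lemma limits this growth.

**Lemma 1.** *Under the assumptions of Theorem 3, suppose that $r_t\le1/2$ for $s\le t\le T$. Put $N=T-s+1$ and $\bar\alpha=\sum_{t=s}^T\alpha_t$. Then*

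$$r^*_{T+1}\le\frac{r_s}{\gamma}\,\min\Big\{2(1+5\gamma^2N)^{1/3},\ \ 3e^{\bar\alpha/2}(1+5\gamma^2N)^{1/4}\Big\}.$$

The proof follows the relative entropy between $D_t$ and a moving average of earlier distributions. Relative entropy is a classical tool for AdaBoost (Kivinen and Warmuth, 1999). Zamani and Glineur (2023) used a moving reference point for the last iterate of the subgradient method.

**Proof.** Let $\Delta(Q,D)=2\sum Q\ln(Q/D)$. Put $\omega_t=\alpha_t/r_t\in[1,1.1]$, with $\omega_t=1$ if $r_t=0$. For $k\in\{3,4\}$ define

$$b_t=\gamma^{-2}+k\sum_{j=t}^T\omega_j,\qquad B_t=b_{t+1}+4\omega_t,\qquad\theta_t=\omega_t/B_t .$$

Starting from $Q_s=D_s$ and $\bar r_s=r_s$, let

$$Q_{t+1}=(1-\theta_t)Q_t+\theta_tD_t,\qquad \bar r_{t+1}=(1-\theta_t)\bar r_t+\theta_tr_t,\qquad V_t=\Delta(Q_t,D_t)+b_t\bar r_t^{\,2}.$$

The learner is exhaustive, so every hypothesis of $\mathcal H$ has edge at most $\bar r_{t+1}$ under $Q_{t+1}$. Comparing power series gives $2\ln Z_t\le\ln(1-r_t^2)\le-\alpha_tr_t$, as in Rätsch and Warmuth (2005). The update rule therefore yields

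$$\Delta(Q_{t+1},D_{t+1})\le\Delta(Q_{t+1},D_t)+\omega_t(2r_t\bar r_{t+1}-r_t^2).$$

On the other hand,

$$\begin{aligned}B_t(1-\theta_t)^2\bar r_t^{\,2}&=B_t(\bar r_{t+1}-\theta_tr_t)^2\ \ge\ B_t\bar r_{t+1}^{\,2}-2\omega_tr_t\bar r_{t+1}\\&=b_{t+1}\bar r_{t+1}^{\,2}+\omega_t(2r_t\bar r_{t+1}-r_t^2)+\omega_t(2\bar r_{t+1}-r_t)^2 .\end{aligned}$$

Together, these give

$$V_{t+1}\le\Delta(Q_{t+1},D_t)+B_t(1-\theta_t)^2\bar r_t^{\,2}. \tag{3}$$

*Case $k=3$.* Here $B_t(1-\theta_t)=b_t$. By convexity, $\Delta(Q_{t+1},D_t)\le(1-\theta_t)\Delta(Q_t,D_t)$. So (3) gives $V_{t+1}\le(1-\theta_t)V_t$.

*Case $k=4$.* Here $B_t=b_t$. Let $M_t=\max Q_t/D_t\ge1$, and let $M_t'=\max Q_{t+1}/D_t=(1-\theta_t)M_t+\theta_t\le M_t$. With $v=Q_t/D_t-1$, Taylor's formula gives

$$\Delta(Q_t,D_t)=2\sum D_t\,v^2\int_0^1\frac{1-w}{1+wv}\,dw .$$

Replacing $Q_t$ by $Q_{t+1}$ multiplies $v$ by $1-\theta_t$. Since $wv\le M_t-1$, the ratio $(1+wv)/(1+(1-\theta_t)wv)$ is at most $M_t/M_t'$. Hence

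$$\Delta(Q_{t+1},D_t)\le(1-\theta_t)^2\,(M_t/M_t')\,\Delta(Q_t,D_t).$$

Also $M_{t+1}\le e^{\alpha_t}M_t'$, because $D_t/D_{t+1}\le e^{\alpha_t}$. So (3) gives $M_{t+1}V_{t+1}\le e^{\alpha_t}(1-\theta_t)^2M_tV_t$.

In both cases $1-\theta_t\le b_t/(b_t+\omega_t)$ and $k\omega_t\le5$. By Bernoulli's inequality,

$$(1-\theta_t)^k\le\frac{b_t}{b_t+k\omega_t}=\frac{b_{t+1}+k\omega_t}{b_t+k\omega_t}\le\frac{b_{t+1}+5}{b_t+5}.$$

The product over $s\le t\le T$ is at most $6/(\gamma^2b_s)$. As $V_s=b_sr_s^2$ and $M_s=1$, we obtain

$$V_{T+1}\le6^{1-2/k}\,(\gamma^2b_s)^{2/k}\,r_s^2/\gamma^2,$$

with an extra factor $e^{\bar\alpha}$ when $k=4$. Note that $\gamma^2b_s\le1+5\gamma^2N$.

Finally, (2) and the convexity of $r^*$ give $r^*(Q_{T+1})\le\bar r_{T+1}/\gamma$. By Pinsker's inequality $\|Q-D\|_1^2\le\Delta(Q,D)$,

$$r^*_{T+1}\le\bar r_{T+1}/\gamma+\sqrt{\Delta(Q_{T+1},D_{T+1})}\le\sqrt{2V_{T+1}} .$$

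Both bounds follow. □

**Proof of Theorem 3.** Put $S=\gamma^2T$ and $\psi_t=\ln(L_t/L^*)\in[0,\infty]$. With $W^\pm(x)=L_tD_{t+1}(x,\pm)$, Eq. (1) gives

$$L_t-L^*=\sum_x\big(\sqrt{W^+}-\sqrt{W^-}\big)^2\le\sum_x|W^+-W^-|=L_tr^*_{t+1}.$$

Thus $r_{t+1}\ge\gamma(1-e^{-\psi_t})$, and

$$\ln L_t-\ln L_{t+1}\ge r_{t+1}^2/2\ge0.19\,\gamma^2\min\{\psi_t,1\}^2. \tag{4}$$

Recursions of this type are used by Telgarsky (2012) and Mukherjee et al. (2013).

Let $t_1=\lfloor T/3\rfloor$ and $t_2=\lfloor2T/3\rfloor$. If $\psi_{t_1}>1$, the first $t_1+1$ rounds give $L_T\le e^{-S/16}$. Otherwise $L_T\le eL^*$, which suffices when $S<128$.

Assume now that $\psi_{t_1}\le1$ and $S\ge128$. By (4), $1/\psi_t$ grows by at least $0.19\gamma^2$ per round from $t_1$ on. As $t_2-t_1\ge(T-1)/3$, we get $\psi_{t_2}\le16/S$. Consequently

$$L_T\le e^{1/8}L^*,\qquad\sum_{t_2<t\le T}r_t^2\le32/S\le1/4 .$$

This sum has between $T/3$ and $T/2$ terms, so some $s>t_2$ has $r_s\le10\gamma/S$. The first bound of Lemma 1 gives $r^*_{T+1}\le29\,S^{-2/3}$.

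The second term of the minimum is the smaller one only when $S>\gamma^{-6}$. In that case consider the last $N_0=\lceil S/32\rceil\le5S/128$ rounds. One of them has $r_s\le32/S$. For this $s$,

$$\bar\alpha\le1.1\sqrt{32N_0/S}\le1.23,\qquad\gamma^{-4}(1+5\gamma^2N_0)\le TS^{-2/3}+25T/128\le T/4 .$$

The second bound of Lemma 1 gives $r^*_{T+1}\le126\,T^{1/4}/S$. Multiplying by $e^{1/8}L^*$ completes the proof. □

The same proof shows that the best of the first $T$ classifiers has excess error $O(1/(\gamma^2T))$: apply Theorem 2 at round $s-1$, where $r_s\le10\gamma/S$. Theorem 3, like Theorem 1, concerns the final classifier and the sample as given. Deleting conflicting pairs of examples beforehand would return us to the noise-free case.

## 3. Optimality of the rates

**Theorem 4.** *There is an absolute constant $c>0$ such that the following hold.*

(i) *For every $S\ge1$, there are $\gamma$ and $T$ with $\gamma^2T=S$, a sample and a $\gamma$-complete class for which the exhaustive learner gives $\epsilon_T-\epsilon^*\ge cS^{-2/3}$.*

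(ii) *For every $\beta\in(3/4,1)$, there are $\gamma,c_\beta>0$ with the following property. For arbitrarily large $T$, there are a sample and a $\gamma$-complete class for which the exhaustive learner gives $\epsilon_T-\epsilon^*\ge c_\beta T^{-\beta}$.*

(iii) *For every $S\ge1$, there is a run satisfying (2), with $\gamma^2T=S$ and a learner that need not be exhaustive, for which $\epsilon_T-\epsilon^*\ge cS^{-1/2}$.*

We prescribe a trajectory and read the hypotheses off it, as is done for matching pursuit (Livshitz and Temlyakov, 2003; Klusowski and Siegel, 2023). Two lemmas prepare the construction.

It is convenient to replace the sample by a finite measure $W$ on $X\times\{\pm1\}$, with $X$ possibly infinite. Each round multiplies $W$ by $e^{-\alpha_tyh_t}$, without normalization. The *correlation* of $h$ is $\int yh\,dW$, that is, its edge times the total weight. The *Bayes correlation* is defined likewise. A run is *strict* if, at each round, the correlation of $h_t$ exceeds the absolute correlation of every other hypothesis of the run.

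The first lemma turns a large vote on nearly balanced descriptions into excess error.

**Lemma 2.** *Consider a run of $T$ rounds with $r_t\ge3\gamma r_t^*>0$ for all $t$, and let $4r_1\le z\le1$. Suppose that, on a set of descriptions carrying at least a quarter of the initial weight, $\delta\le\tanh(z/4)$ and $|F_T|\ge z$. Then some finite sample admits a run of $T+1$ rounds that satisfies (2) and ends with excess error at least $z/100$. If the given run is strict, the new one is exhaustive over a $\gamma$-complete class.*

**Proof.** Note that $\gamma\le1/3$. Put $r_0=\tanh(z/2)>r_1$. Replace each $x$ by two copies $(x,\iota)$, $\iota=\pm1$, with weights $D_1(x,y)(1+\iota yr_0)/2$.

Begin with $h_0(x,\iota)=\iota$. It has edge $r_0$ and receives the coefficient $z/2$. At this round the old hypotheses have the same edges as under $D_1$, and the Bayes edge is at most $r_1^*+r_0<r_0/\gamma$. Afterwards each copy has weight $D_1(x,y)/2$. The old run can thus follow unchanged, and $h_0$ has edge zero throughout it.

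For $x$ in the given set, the copy $(x,\iota)$ has majority class $\iota$ and imbalance at least $\tanh(z/4)$. Its final vote $\iota z/2+F_T(x)$ has the sign of $F_T(x)$ and magnitude at least $z/2$. So one of the two copies is assigned its minority class, and it carries at least a quarter of the weight of $x$. The excess error is at least $\tanh(z/4)/16>z/100$.

Now approximate the hypotheses and the conditional class probabilities uniformly by simple functions. Merge the descriptions on which these functions agree, and round the weights to rationals. The finitely many edges, Bayes edges and coefficients vary continuously. A fine enough approximation therefore preserves the error bound, strictness, and the inequalities $r_t>\gamma r_t^*$.

In the strict case, let $\mathcal H$ consist of the hypotheses of the run, their negations, and all functions with values $\pm\gamma$. This class is $\gamma$-complete. The last functions have edge at most $\gamma r_t^*<r_t$, so they are never selected. □

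The second lemma shows that an exhaustive learner can follow a path whose direction has only about half the best correlation. Take a set of descriptions, called the *core*, with weights

$$dW_\lambda=\exp\Big(-y\int_0^\lambda v_{\lambda'}(x)\,d\lambda'\Big)\,dW_0,\qquad |v_\lambda|\le1,\quad0\le\lambda\le\Lambda .$$

Let $\sigma(\lambda,\lambda')$ be the correlation of $v_{\lambda'}$ under $W_\lambda$.

To the core we add a *background* made of two halves of $J$ descriptions each, where $J$ is a large power of 2. Let $\xi_0,\xi_1,\dots$ be distinct zero-sum rows of the $J\times J$ Sylvester–Hadamard matrix. Place them alternately on the two halves and extend them by zero.

**Lemma 3.** *Let $\vartheta\le1/2$, and let $\rho:[0,\Lambda_0]\to(0,\vartheta]$ be nondecreasing, with $\Lambda_0+2\rho(\Lambda_0)\le\Lambda$. Extend $\rho$ by $\rho(0)$ on the left. Suppose that, for each $\lambda<\Lambda_0$, the core weighs at most $\vartheta$ and*

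$$-\rho(\lambda)/3\le\sigma(\lambda,\lambda')\le\rho(\lambda)\quad\text{for all }\lambda', \tag{5}$$

$$\sigma(\lambda,\lambda')\ge(\tfrac12+2\vartheta)\rho(\lambda)+\rho(\lambda)-\rho(\lambda-2\rho(\lambda))\quad\text{for }\lambda'\ge\lambda. \tag{6}$$

*Then there are a strict run and points $0=\lambda_1<\dots<\lambda_T<\Lambda_0\le\lambda_{T+1}$ with $r_t=\rho(\lambda_t)$ and $\lambda_{t+1}-\lambda_t\le\alpha_t$. After $t\ge0$ rounds, the core has weights $W_{\lambda_{t+1}}$ and the background has weights $e^{-y\alpha_t\xi_t(x)}/(4J)$, where $\alpha_0=\alpha_1$.*

**Proof.** Given $\lambda_t$, put $r_t=\rho(\lambda_t)$ and $\alpha_t=\operatorname{artanh}r_t$, with $r_0=r_1$. Define

$$h_t=\xi_t-\frac{\alpha_{t-1}}{\alpha_t}\xi_{t-1}\ \text{ on the background},\qquad h_t=\frac1{\alpha_t}\int_{\lambda_t}^{\lambda_{t+1}}v_\lambda\,d\lambda\ \text{ on the core}.$$

If $\lambda_{t+1}-\lambda_t\le\alpha_t$, this function has range in $[-1,1]$. It produces the stated weights provided that its edge is $r_t$.

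At round $t$, the background correlation of $\xi_j$ is $-\frac12\sinh\alpha_{t-1}$ for $j=t-1$, and zero otherwise. The total weight $L$ satisfies $1<L\le1+\vartheta+r_t^2/2$. The core must therefore supply the correlation

$$d_t=r_tL-\frac{\alpha_{t-1}}{2\alpha_t}\sinh\alpha_{t-1}.$$

The subtracted term is at most $\frac12\sinh\alpha_t\le0.58\,r_t$. Since $\alpha_t\le r_t/(1-r_t^2)$, it is at least

$$\frac{r_{t-1}^2(1-r_t^2)}{2r_t}\ge\frac{r_t}2-(r_t-r_{t-1})-\frac{r_t^3}2 .$$

Hence $r_t/3\le d_t\le(\frac12+2\vartheta)r_t+r_t-r_{t-1}$. Also $r_{t-1}\ge\rho(\lambda_t-2r_t)$. By (6) and the intermediate value theorem, some $\lambda_{t+1}\le\lambda_t+\alpha_t$ gives exactly $d_t$. By (5), the step is at least $\alpha_t/3$. The process thus ends after a number of rounds independent of $J$, and we take $J$ large enough.

For $j\ne t$, the core correlation of $h_j$ at round $t$ lies in $[-r_t/3,r_t]$ by (5). Its background correlation lies in $[-0.58\,r_t,0]$. The sum has absolute value at most $r_t<r_tL$, so the run is strict. □

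In this run, the background contributes at most $r_t$ to the Bayes correlation at round $t$.

**Proof of Theorem 4.** *Part* (i). Fix a large integer $K$ and put $\zeta=K^{-6}$. For $1\le k\le K$ let $q_k=(k+9)^2$. For $k<K$, writing $n=k+10$, let

$$\ell_k=k^{-5},\quad a_k=\frac{kn}2+1,\quad p_k=q_k-a_k=\frac{n^2}2+3n,\quad b_k=q_{k+1}-q_k=2n-1,\quad w_k=np_k\ell_k .$$

Also let $\ell_K=K^{-4}/4$, $p_K=q_K$ and $w_K=10p_K\ell_K$.

The core has only positive examples. It consists of descriptions $R_k$ of weight $\zeta w_k$ for $k\le K$, and $A_k$ of weight $\zeta\mu$ for $k<K$. Define functions $f_1,\dots,f_K$ by

$$f_k(R_k)=p_k/w_k,\qquad f_k(A_k)=a_k/\mu,\qquad f_k(A_i)=-b_i/\mu\quad(i<k),$$

and zero elsewhere. The path has $K$ phases. Phase $k$ has length $\ell_k/\tau$ and velocity $\tau f_k$. We choose $\mu\le1/K$ so small that $\sum_{k<K}(a_k+b_k)e^{-\ell_k/\mu}\le1/4$, and then take $\tau$ sufficiently small in terms of $K$ and $\mu$.

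*The path satisfies Lemma 3.* We have $\sum_{j>k}\ell_j\le k\ell_k/4$ and $a_k-kb_k/4\ge1$. So from the end of phase $k$ on, $A_k$ keeps at most a fraction $e^{-\ell_k/\mu}$ of its initial weight. No core description ever exceeds its initial weight. Since $w_k=O(k^{-2})$, the core weighs at most $\vartheta=C_0\zeta$ for an absolute constant $C_0\ge1$.

Measure correlations in units of $\tau\zeta$, and consider phase $k$. The descriptions $A_i$ with $i<k$ contribute at most $1/4$ in absolute value to the correlation of any $\tau f_j$. Their contribution is nonpositive if $j\ge k$. The rest of the correlation is as follows.

- For $j>k$, it is $q_j-\sum_{k<i<j}b_i-b_k\phi=q_{k+1}-b_k\phi$, where $\phi\in(0,1]$ is the remaining fraction of the weight of $A_k$. This lies in $[q_k,q_{k+1}]$.
- For $j=k<K$, it lies between $p_k(1-1/n)\ge n^2/2+2n$ and $q_k$. For $j=k=K$, it lies in $[0.9q_K,q_K]$.
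- For $j<k$, it lies in $[0,p_j]$.

Let $\Lambda_0$ be the end of phase $K-1$, and put $\rho=\tau\zeta q_{k+1}=\tau\zeta n^2$ in phase $k<K$. Then (5) holds. For large $K$ and small $\tau$, the right side of (6) is at most $n^2/2+2\vartheta n^2+2n-1\le n^2/2+2n-1/2$ units. So (6) holds too, and Lemma 3 gives a strict run of, say, $T'$ rounds.

*The last phase.* Let $h^*$ equal $\tau f_K$ on the core and $\tau/2$ on the background. During the first $T'$ rounds its background correlation is zero, so by (5) it does not affect strictness. Now select $h^*$ repeatedly, until half of phase $K$ is covered. This shifts the vote on the background by a constant $z'$. For small $\tau$, the shift stays below $K^{-4}/8$ and ends above $K^{-4}/17$.

In these rounds the background correlation of $h^*$ is at least $-K^2/15$ units, so its total correlation is at least $0.8q_K$. The earlier hypotheses do worse:

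- For $j<T'$, $h_j$ has background correlation zero, because the $\xi_i$ are orthogonal and sum to zero on each half. Its core correlation is at most $p_{K-1}+1/4\le0.6q_K$ in absolute value.
- The hypothesis $h_{T'}$ has core correlation in $[-1/4,q_K]$. Its background correlation is $-\frac12\sinh\alpha_{T'}\cosh z'$, which is between $-0.55q_K$ and $-0.5q_K$ units.

The whole run is therefore strict. Call its length $T$.

*Conclusion.* In the first $T'$ rounds, the Bayes correlation is at most $2C_0\zeta$ and the selected correlation is at least $\tau\zeta$. Afterwards these bounds become $2C_0\zeta K^2$ and $0.8\,\tau\zeta K^2$. Thus $r_t\ge3\gamma r_t^*$ for every $\gamma\le\gamma_0=\tau/(9C_0)$.

Phase 1 alone takes at least $K^6/(134\tau^2)$ rounds, so $\gamma_0^2T\ge c_1K^6$ for an absolute $c_1>0$. Given $S$, take the least sufficiently large $K$ with $c_1K^6\ge S$, and put $\gamma=\sqrt{S/(T+1)}\le\gamma_0$. For small $\tau$, Lemma 2 applies to the background with $z=K^{-4}/20$. The excess error is at least $K^{-4}/2000\ge cS^{-2/3}$.

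*Part* (ii). Put $a=1-\beta$ and $q=1/(4a)>1$. Fix $q'\in(q,2q-1)$ and $\vartheta\in(0,1/2]$ with $(\frac12+4\vartheta)q'\le q-\frac12$. For a large $M$, let

$$\kappa(d)=e^{-Md}-\frac1{2M}\quad(d\ge0),\qquad\kappa(d)=0\quad(d<0).$$

The core is an interval $[0,U]$. We index the path by $u\in[u_0,U]$, with $d\lambda=\tau e^{(a-1)u}du$ and velocity $x\mapsto\kappa(u-x)$. Put $\zeta=\vartheta e^{-U}/2$. The weights at time $u$ have density $\frac12\zeta e^xe^{-y\Phi_u(x)}$, where

$$\Phi_u(x)=\tau\int_{-\infty}^u\kappa(w-x)\,e^{(a-1)w}\,dw .$$

This function vanishes for $x\ge u$, and $|\Phi_u(x)|\le2\tau e^{(a-1)x}$. In particular, the core weighs at most $\vartheta$ for small $\tau$.

*The path satisfies Lemma 3.* Under the weights of time $u$, the velocity of time $w$ has correlation

$$-\zeta\int_0^ue^x\kappa(w-x)\sinh\Phi_u(x)\,dx .$$

Replace $\sinh\Phi_u$ by $\Phi_u$, and the lower limit by $-\infty$. The error is $O(\zeta\tau e^{au}(\tau^2+e^{-au_0}))$, with a constant depending only on $a$. Direct integration gives

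$$M^2\int_{\mathbb R}e^x\kappa(w-x)\kappa(w'-x)\,dx=e^{\min\{w,w'\}}\big(Ae^{-M|w-w'|}-B\big),$$

where

$$A=\frac{M^2}{2M+1}-\frac M{2(M+1)},\qquad B=\frac M{2(M+1)}-\frac14 .$$

With $d=|w-u|$, the approximate correlation is therefore $\zeta\tau M^{-2}e^{a\min\{u,w\}}\,I$, where

$$I=\begin{cases}\dfrac Ba-\dfrac{Ae^{-Md}}{M+a},&w\ge u,\\[3mm]\dfrac Ba-\dfrac A{M+a}-\dfrac{A(1-e^{-(M+1-a)d})}{M+1-a}+\dfrac{B(1-e^{-(1-a)d})}{1-a},&w<u.\end{cases}$$

As $M\to\infty$, we have $A/M\to1/2$ and $B\to1/4$. Up to an error that vanishes uniformly in $d$, $I$ lies in $[q-\frac12,q]$ in the first case and in $[q-1,q-\frac16]$ in the second.

Set $\rho=q'\zeta\tau M^{-2}e^{au}$. Fix $M\ge\sqrt{q'}$ large, then $\tau$ small and $u_0$ large, all independently of $U$. Then $\rho\le\vartheta$, condition (5) holds, and $\sigma\ge(\frac12+3\vartheta)\rho$ for $w\ge u$.

An interval of $\lambda$-length $2\rho$ ending at time $u$ has $u$-length at most $2\rho e^{(1-a)u}/\tau\le\vartheta$. So $\rho$ varies by at most $\vartheta\rho$ on it, which gives (6). Let $\Lambda_0$ correspond to $u=U-1$. The remaining length is at least $\tau e^{(a-1)U}\ge2\rho(\Lambda_0)$, so Lemma 3 applies.

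*Conclusion.* The constants below depend only on $\beta$. The Bayes correlation is at most $4\zeta\tau e^{au}/a+r_t=O(r_t)$. Hence $r_t\ge3\gamma r_t^*$ for some $\gamma$ independent of $U$.

Crossing $[u_0,u_0+1]$ takes $\Omega(e^U)$ rounds, so $T=\Omega(e^U)$. The last round starts at some $u\ge U-2$. Thus $\alpha_T=\Omega(e^{-\beta U})$, while $\alpha_0=O(e^{-U})$. On the half of the background that carries $\xi_T$, we have $|F_T|\ge\alpha_T-\alpha_0$. For large $U$, Lemma 2 applies with $z=\alpha_T/2$. The excess error is $\Omega(e^{-\beta U})=\Omega(T^{-\beta})$.

*Part* (iii). Take a balanced description of weight 1 and a positive description $R$ of weight $\zeta=1/(10S)$. Let $\gamma=\zeta/100$.

For $\lceil S/\gamma^2\rceil$ rounds, return the function equal to $3\gamma$ on $R$ and zero elsewhere. Then $r_t=3\gamma r_t^*$. The vote on $R$ grows by at most $10\gamma^2\zeta$ per round, so $R$ ends with a weight $w\in[\zeta/8,\zeta]$.

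Next, return the function equal to 1 on $R$ and to $\sqrt w/2$ on the balanced description, until its total coefficient $\lambda$ reaches $1/2$. Its correlation is

$$we^{-\lambda}-\tfrac12\sqrt w\,\sinh(\tfrac12\lambda\sqrt w)\ge w/3,$$

so its edge is at least $w/4\ge3\gamma$. Decrease $\gamma$ until $\gamma^2(T+1)=S$, and apply Lemma 2 with $z=\sqrt w/4$. □

These examples use hypotheses with values in $[-1,1]$, as Fig. 1 permits. In (i), $\gamma$ is small in terms of $S$, and the second rate of Theorem 3 shows that this is necessary. We have not determined the exact joint dependence on $\gamma$ and $T$ between the two regimes, nor the exact exponent for each single value of $\gamma$.

## 4. An application

Nock and Sebban (2001) were motivated by wrapper methods for feature selection. These run AdaBoost once for each candidate set of features. Projecting on few features merges many examples, so $m$ is large compared with $|X|$ and the Bayes risk is typically positive. One would like to fix in advance a number of rounds that works for every candidate.

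Theorem 3 provides such a number as soon as $\gamma$ is bounded below. If every labelling $f$ is a linear combination of hypotheses with total absolute coefficient at most $C$, then expanding $E[f^2]=1$ shows that the class is $1/C$-complete. For example, stumps and constants on an ordered feature with $N$ values are $1/N$-complete. Signed parities of $d$ Boolean features are $2^{-d/2}$-complete, by Parseval's identity.

Table 1
Order of the number of rounds after which $\epsilon_T\le\epsilon^*+\eta$ is guaranteed for every sample, with an exhaustive learner over a $\gamma$-complete class

| Analysis | Rounds |
|---|---|
| Theorem 1 | no guarantee for small $\eta$ |
| Square root of the excess loss, with (4) | $\gamma^{-2}\eta^{-2}$ |
| Theorem 3 | $\min\{\gamma^{-2}\eta^{-3/2},\ \gamma^{-8/3}\eta^{-4/3}\}$ |

With the budget in the last row, the training error of every candidate is within $\eta$ of its Bayes risk. The candidate with the lowest training error then has a Bayes risk within $\eta$ of the lowest among the candidates. This holds whatever the number of examples and the pattern of the noise.
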